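# The Critical Damping of Rank-1 Natural Policy Gradients under Fisher Non-Degeneracy

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sherman–Morrison policy update of Huo et al. (2026) builds a damped rank-1 Fisher matrix from the same sample as the gradient. We determine how much damping this requires. We assume independent on-policy samples, Lipschitz scores bounded by $G$, a Fisher matrix at least $\mu I$, and zero transferred approximation error on the range of optimality gaps to be crossed. For $G^2/\mu\ge64$, discount $\gamma\ge1/2$ and small $\varepsilon$, the damping that is necessary and sufficient for small steps to reach accuracy $\varepsilon$ on every such problem is

$$\Theta\!\left(\frac{G^4}{\mu}\cdot\frac{\log(1/\varepsilon)}{\sqrt{1-\gamma}}\right).$$

Below this level there is a problem on which the update, given exact advantages, converges almost surely to the worst return in the policy class. Above it, each step is nearly a vanilla policy gradient step. Under mild restrictions on damping and accuracy, a batch of size $B$ lowers the threshold by a factor of order $B^2$ for the batch-mean rank-1 update, and of order $B$ for the full empirical Fisher matrix.

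## 1 Introduction

Natural policy gradient (NPG) methods precondition the policy gradient by the inverse Fisher information matrix (Kakade, 2001). In practice this matrix is estimated from the samples that also supply the gradient, and a multiple $\lambda I$ of the identity is added before inversion.

Huo et al. (2026) take this to its cheapest form. Their Sherman–Morrison Actor-Critic (SMAC) uses one score vector, or the mean score of a batch, so that inversion takes linear time. They give a global convergence guarantee under Fisher non-degeneracy, for a version whose gradient is averaged over order $\varepsilon^{-2}$ trajectories. Their Algorithm 1 and their experiments use a fixed number of samples per update.

We ask how far the guarantee extends to those updates. The obstacle is that a shared sample changes the mean update, and small step sizes do not remove this bias. Damping reduces the bias, but it also weakens the preconditioner. We determine the trade-off up to absolute constants.

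Write $\kappa=G^2/\mu$ and

$$\Lambda=\frac{\kappa\,\log(e/\varepsilon)}{\sqrt{1-\gamma}}.$$

Under the assumptions of Section 3, and for $\kappa\ge64$ and $\gamma\ge1/2$, our contributions are as follows.

1. For small $\varepsilon$, the per-sample update has critical damping $\Theta(G^2\Lambda)$. In particular, no fixed damping works at all accuracies.
2. Below the threshold, the update can converge to the worst return from every initialization and for every bounded, non-summable step-size sequence. Above it, $O(\varepsilon^{-3})$ updates suffice.
3. For $\varepsilon$ below a constant times $\kappa^{-2}$, we also find the threshold for batches. It is $B^2\lambda\asymp G^2\Lambda$ for the batch-mean update with $B\lambda\ge\max\{G^2,2^{17}\mu\}$. It is $B\lambda\asymp G^2\Lambda$ for the full empirical Fisher matrix with $\lambda\ge\mu$.
4. The dependence on $\gamma$ and $\varepsilon$ comes from a bound on the mean absolute advantage that holds in every discounted MDP with bounded rewards. Our example attains it up to a constant.

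## 2 Related Work

**Global convergence of policy gradients.** The transferred approximation error is due to Agarwal et al. (2021). Liu et al. (2020) combined it with Fisher non-degeneracy, and Ding et al. (2022) derived the gradient domination inequality that we use. Yuan et al. (2022) obtained $\tilde O(\varepsilon^{-3})$ sample complexity for vanilla policy gradient. Our rate has the same exponent. The new part is the damping condition under which it holds, together with the proof that this condition is needed.

**Shared samples in natural gradients.** The existence of a bias is known. Nayak et al. (2026) discuss it for preconditioned optimizers, and arXiv:2612.39511 studies it for a single empirical NPG step. Gruhlke et al. (2024) prove convergence up to a bias term for biased projections. Goldshlager et al. (2025) explain that standard analyses avoid the issue by using two independent batches, and they prove convergence with one batch under squared volume sampling. We keep ordinary on-policy sampling. We know of no earlier matching bounds on the damping or batch size needed in this setting.

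**Normalized gradients and martingale variation.** Our proofs use two ideas from elsewhere. The first is that down-weighting rare large gradients can reverse the mean update. This underlies the counterexample to Adam of Reddi et al. (2018) and the analysis of clipping bias (Chen et al., 2020; Koloskova et al., 2023). The second is Neyman's (2013) bound on the variation of a martingale through entropy and Pinsker's inequality. Lemma 1 adapts his argument to discounted MDPs.

## 3 Preliminaries

**Markov decision process.** We consider an MDP with finite or Borel state and action spaces, rewards in $[0,1]$, initial distribution $\rho$ and effective horizon $H=1/(1-\gamma)$. A policy $\pi_\theta$, $\theta\in\mathbb R^d$, has discounted return $J(\theta)$, advantage function $A$, score $\ell=\nabla_\theta\log\pi_\theta(a|s)$ and normalized discounted state-action distribution $\nu$. Fix a policy $\pi^\star$ with optimal return $J^\star$ and distribution $\nu^\star$. Put

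$$\Delta(\theta)=(1-\gamma)(J^\star-J(\theta)),\qquad g=\mathbb E_\nu[A\ell],\qquad F=\mathbb E_\nu[\ell\ell^\top],\qquad w_\star=F^{-1}g.$$

The policy gradient theorem gives $\nabla\Delta=-g$. The performance difference identity gives $\Delta=\mathbb E_{\nu^\star}A$.

**Assumption 1.** For all $\theta,s,a$, we have $\|\ell\|\le G$, and $\ell$ is $M$-Lipschitz in $\theta$ for some finite $M$.

**Assumption 2.** For all $\theta$, we have $F\succeq\mu I$.

**Assumption 3.** Whenever $\Delta(\theta)$ lies in the *band* $[\varepsilon,\bar\Delta]$, we have $\mathbb E_{\nu^\star}(A-w_\star^\top\ell)^2\le\varepsilon_{\rm bias}$.

Under Assumption 1, $J$ and hence $\Delta$ are $L_J$-smooth, with $L_J$ depending only on $G,M,\gamma$ (Liu et al., 2020). On the band, the assumptions give

$$\Delta\le\sqrt{\varepsilon_{\rm bias}}+G\|w_\star\|\le\sqrt{\varepsilon_{\rm bias}}+\frac G\mu\|g\|.\tag{1}$$

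**Remark 1.** These are the assumptions of Huo et al., except that they impose Assumption 3 for all $\theta$. Some restriction is necessary for the question to have content. Indeed, gradient *ascent* on $\Delta$ with step $1/L_J$ never decreases $\Delta$, and it drives $\|g\|$ to zero because $\Delta\le1$. If (1) held everywhere, every initial policy would therefore already satisfy $\Delta\le\sqrt{\varepsilon_{\rm bias}}$.

## 4 Damping in the NPG Approximation

### 4.1 Shared-Sample Updates

At iteration $k$, draw $B$ independent triples $(s_i,a_i,\hat A_i)$ with $(s_i,a_i)\sim\nu$, $\mathbb E[\hat A_i|s_i,a_i]=A(s_i,a_i)$ and $\mathbb E\hat A_i^2\le\sigma^2$. Let $\bar\ell=\frac1B\sum_i\ell_i$ and $\bar g=\frac1B\sum_i\hat A_i\ell_i$. The update is $\theta^{k+1}=\theta^k+\eta_kw^k$ with $w^k=\hat P\bar g$, where

$$\hat P=(\lambda I+\bar\ell\bar\ell^\top)^{-1}\quad\text{(BM)},\qquad\text{or}\qquad \hat P=\Big(\lambda I+\frac1B\sum_i\ell_i\ell_i^\top\Big)^{-1}\quad\text{(EF)}.$$

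Rule (BM) is the batch-mean update in the experiments of Huo et al. Rule (EF) inverts the full empirical Fisher matrix. At $B=1$ both equal the per-sample SMAC update $w=\hat A\ell/(\lambda+\|\ell\|^2)$, which we treat as a case of (EF).

Define the *effective damping*

$$\lambda_{\rm eff}=B(\lambda+\mu)\ \text{ for (EF)},\qquad \lambda_{\rm eff}=B^2\lambda\ \text{ for (BM) with }B\ge2.$$

### 4.2 Convergence Analysis

Below, $c,C,\varepsilon_0$ denote positive absolute constants, which we have not optimized. The proofs are in the appendix.

**Theorem 1 (sufficient damping).** *Let Assumptions 1–3 hold with $\varepsilon_{\rm bias}\le\varepsilon^2/4$, and let $\Delta(\theta^0)\le\bar\Delta/2$. Use (EF) with $\lambda\ge\mu$, or (BM) with $B\lambda\ge G^2$, and suppose that*

$$\lambda_{\rm eff}\ge C\,G^2\Lambda .$$

*For each $\delta\in(0,1)$ there is $\eta_\ast>0$, depending only on $G,M,\mu,\gamma,\sigma,\bar\Delta,\delta$, with the following property. For every constant step $\eta\le\eta_\ast\lambda\varepsilon^2$, with probability at least $1-\delta$,*

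$$\min_{k\le K}\Delta(\theta^k)\le\varepsilon,\qquad K=\left\lceil\frac{64\,G^2\lambda}{\delta\mu^2\eta\,\varepsilon}\right\rceil .$$

The largest allowed step gives $K=O(\varepsilon^{-3})$. Our main result shows that the damping condition cannot be relaxed.

**Theorem 2 (convergence to the worst return).** *Let $\kappa\ge64$ and $\gamma\in[1/2,1)$. Use (EF) with any $B\ge1$ and $\lambda>0$, or (BM) with $B\ge2$ and $B\lambda\ge2^{17}\mu$. Put*

$$x=\frac{\mu\sqrt{1-\gamma}}{G^4}\,\lambda_{\rm eff}.$$

*For every $\varepsilon>0$ there is an MDP with finitely many states and continuous actions, and a policy class with $d\le2$, for which the following hold. Here $\Delta_{\max}=\sup_\theta\Delta(\theta)$.*

*(a) Assumptions 1 and 2 hold. Assumption 3 holds with $\varepsilon_{\rm bias}=0$ on the band $[\varepsilon,\Delta_{\max}/3]$.*

*(b) $\Delta_{\max}\ge c\,e^{-Cx}$ if $B=1$, and $\Delta_{\max}\ge c\,e^{-Cx}/\kappa$ in general.*

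*(c) With exact advantages, any $\theta^0$, and any bounded deterministic steps $\eta_k>0$ with $\sum_k\eta_k=\infty$, we have $\Delta(\theta^k)\to\Delta_{\max}$ almost surely. If $\Delta(\theta^0)>\varepsilon$, the probability of ever reaching $\Delta\le\varepsilon$ is at most $\exp(-b_0/\sup_k\eta_k)$, where $b_0>0$ does not depend on the steps.*

The iterates in this example are pushed the wrong way while all three assumptions hold. They leave the band through its upper end and continue toward the worst return.

### 4.3 A Toy Problem

The mechanism is visible in a single decision. Let an action consist of a fair sign $b$ and a real number $u=\theta+b\xi$, and let the advantage be $-b$. Then $u$ is irrelevant and the true gradient is zero.

Give $\xi$ an asymmetric Laplace law, so that the score is $bY$, with $Y=G/2$ with probability $2/3$ and $Y=-G$ with probability $1/3$. The mean per-sample update is

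$$-\mathbb E\frac{Y}{\lambda+Y^2}=-\frac G3\left(\frac1{\lambda+G^2/4}-\frac1{\lambda+G^2}\right)<0 .$$

For large $\lambda$ this acts like a spurious gradient of order $G^3\,\mathbb E|A|/\lambda$. By (1), the true gradient need only have order $\mu\Delta/G$. The appendix shows that the largest possible $\mathbb E_\nu|A|$ has order $\sqrt H\,\Delta\log(1/\Delta)$. Balancing the two gradients gives the threshold.

### 4.4 Effect of the Damping Coefficient

Fix $G,\mu,\gamma$. Call an update rule *reliable at accuracy $\varepsilon$* if the following holds for every problem satisfying Assumptions 1–3 with $\varepsilon_{\rm bias}=0$ and every start with $\Delta(\theta^0)\le\bar\Delta/2$. With exact advantages, the probability of reaching $\Delta\le\varepsilon$ tends to one as the constant step size tends to zero.

**Corollary 1.** *Let $\kappa\ge64$ and $\gamma\in[1/2,1)$.*

*(i) For $\varepsilon\le\varepsilon_0$, per-sample SMAC is reliable if $\lambda\ge CG^2\Lambda$. It is not reliable for any $0<\lambda\le cG^2\Lambda$.*

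*(ii) For $\varepsilon\le\varepsilon_0\kappa^{-2}$ and every $B$, the same holds with $\lambda_{\rm eff}$ in place of $\lambda$. The positive statement requires the side conditions of Theorem 1, and the negative statement those of Theorem 2.*

*Proof.* Reliability is Theorem 1. If $\lambda_{\rm eff}\le cG^2\Lambda+\mu$, then $x\le c\log(e/\varepsilon)+1$. For small $c$, Theorem 2(b) gives $\Delta_{\max}=\Omega(\varepsilon^{1/4})$ in case (i) and $\Omega(\varepsilon^{1/4}/\kappa)$ in case (ii). Both exceed $6\varepsilon$ when $\varepsilon_0$ is small. Start at gap $\Delta_{\max}/6$ and apply Theorem 2(c). ∎

This limits how much preconditioning a reliable rule can do. For (EF), we have $\|I-\lambda\hat P\|\le G^2/(\lambda+G^2)$. For (BM), we have $\mathbb E\|I-\lambda\hat P\|\le\mathbb E\|\bar\ell\|^2/\lambda\le G^2/(B\lambda)$. Both are at most $BG^2/\lambda_{\rm eff}$. Hence, in the ranges covered by Corollary 1, every reliable rule satisfies

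$$\mathbb E\|I-\lambda\hat P\|=O(B/\Lambda).$$

In particular, a reliable per-sample SMAC step is the vanilla step with learning rate $\eta/\lambda$, multiplied by $1-O(1/\Lambda)$.

## 5 Conclusion

Under Fisher non-degeneracy, the convergence guarantee extends to the per-sample Sherman–Morrison update only when the damping is large enough to make the preconditioner almost a multiple of the identity. For the batch rules, in the stated ranges, a reliable preconditioner that differs appreciably from such a multiple needs $B=\Omega(\Lambda)$.

These are worst-case statements. The example uses location families rather than log-linear policies. It has several optimal policies, and Assumption 3 refers to one of them. The results do not contradict the theorem of Huo et al. for growing gradient batches, or their benchmark observations.

## A Appendix

### A.1 Notation

Write $L=\lambda_{\rm eff}$, and let $h(\theta)=\mathbb E[w^k\mid\theta^k=\theta]$ be the mean update. Let $W=V^\star-V^{\pi_\theta}\in[0,H]$, so that $\mathbb E_\rho W=H\Delta$. For a function $f$ on states, $\mathcal Pf(s,a)$ is its expectation at the next state.

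### A.2 Helper Lemmas

**Lemma 1.** *Every stationary policy with $\Delta>0$ satisfies $\mathbb E_\nu|A|\le2\sqrt H\,\Delta\log(e/\Delta)$.*

*Proof.* Put $U(s,a)=V^\star(s)-Q^\pi(s,a)$. Then

$$\mathbb E_aU=W,\qquad A=W-U,\qquad \gamma\mathcal PW\le U\le H.$$

It follows that $\gamma^t\,\mathbb EW(s_t)$ is nonincreasing along the policy's trajectory, and so is at most $H\min\{\Delta,\gamma^t\}$. Splitting the sum at $t=\lceil H\log(1/\Delta)\rceil$ gives

$$\mathbb E_\nu W\le\sum_{t\ge0}\min\{\Delta,\gamma^t\}\le2H\Delta\log(e/\Delta).\tag{2}$$

The function $\varphi(y)=y\log(eH/y)$ is concave and increasing on $[0,H]$, with $\varphi(0)=0$. Hence $\varphi(U)\ge\gamma\mathcal P\varphi(W)$. The flow equation for $\nu$ and Jensen's inequality give

$$\mathbb E_\nu[\varphi(W)-\varphi(U)]\le(1-\gamma)\,\mathbb E_\rho\varphi(W)\le\Delta\log(e/\Delta).\tag{3}$$

At a state with $W>0$, let $\tilde\pi=\pi U/W$. Then $\varphi(W)-\mathbb E_a\varphi(U)=W\,\mathrm{KL}(\tilde\pi\|\pi)$. By Pinsker's inequality,

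$$\mathbb E_a|A|=W\|\tilde\pi-\pi\|_1\le\sqrt{2W\,(\varphi(W)-\mathbb E_a\varphi(U))}.$$

If $W=0$, then $\mathbb E_a|A|=0$. Average over states and apply Cauchy–Schwarz with (2) and (3). ∎

**Lemma 2.** *Under the hypotheses of Theorem 1, every $\theta$ in the band satisfies*

$$\lambda\,g^\top h\ge\frac{\mu^2}{16G^2}\Delta^2 .$$

*Proof.* By (1), $\Delta\le2G\|w_\star\|$. It therefore suffices to prove $\lambda g^\top h\ge\mu^2\|w_\star\|^2/4$. Lemma 1 gives

$$G\,\mathbb E_\nu|A|\le4\Lambda\mu\|w_\star\|\le4\Lambda\|g\|.\tag{4}$$

By exchangeability and unbiasedness, $h=\mathbb E[\hat P\ell_1A_1]$, where $A_1=A(s_1,a_1)$.

*Rule (EF).* The matrix $R=(\lambda I+\frac1B\sum_{i\ge2}\ell_i\ell_i^\top)^{-1}$ is independent of the first sample. The Sherman–Morrison formula gives $\hat P\ell_1=(1-\vartheta)R\ell_1$, where

$$0\le\vartheta=\frac{\ell_1^\top R\ell_1}{B+\ell_1^\top R\ell_1}\le\frac{G^2}{B\lambda}.$$

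Put $z=(\mathbb E\,g^\top Rg)^{1/2}$. Since $|g^\top R\ell_1|\le(g^\top Rg)^{1/2}G/\sqrt\lambda$,

$$g^\top h\ge z^2-z\,\frac{G^3\,\mathbb E_\nu|A|}{B\lambda^{3/2}} .$$

Convexity of the matrix inverse and $\lambda\ge\mu$ give

$$z^2\ge g^\top(\lambda I+F)^{-1}g=w_\star^\top F^2(\lambda I+F)^{-1}w_\star\ge\frac{\mu^2\|w_\star\|^2}{2\lambda}.$$

By (4), the subtracted term is at most $4\sqrt2\,G^2\Lambda z^2/(B\lambda)$. Since $B\lambda\ge L/2$, this is at most $z^2/2$ when $L\ge24G^2\Lambda$. The claim follows.

*Rule (BM).* Define

$$\Gamma(y)=(I+yy^\top)^{-1}=I-\frac{yy^\top}{1+\|y\|^2},\qquad Z=\frac1{\sqrt L}\sum_{i\ge2}\ell_i,\qquad \Pi(y)=\mathbb E\,\Gamma(Z+y).$$

Then $\lambda h=\mathbb E_\nu[\Pi(\ell/\sqrt L)\,\ell A]$. Put $t=G/\sqrt L$. The condition $B\lambda\ge G^2$ says that $Bt^2\le1$. Scores have mean zero, so $\mathbb E\|Z\|^2\le1$, and convexity gives $\Pi(0)\succeq I/2$.

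By the product rule, the derivatives of $\Gamma$ up to order four are bounded by an absolute constant, independent of $d$. The vectors $\ell_i$ and $-\ell_i$ have the same first two moments. Reverse the signs of the summands of $Z$ one at a time. A second-order Taylor expansion with remainder at each replacement gives

$$\|\mathbb E\,D\Gamma(Z)-\mathbb E\,D\Gamma(-Z)\|=O(Bt^3)=O(t).$$

As $D\Gamma$ is odd, this means $\|D\Pi(0)\|=O(t)$. Thus $\|\Pi(y)-\Pi(0)\|\le C't^2$ for $\|y\|\le t$, with $C'$ absolute. By (4),

$$\lambda g^\top h\ge\Big(\frac12-\frac{4C'G^2\Lambda}{L}\Big)\|g\|^2\ge\frac{\|g\|^2}4\ge\frac{\mu^2\|w_\star\|^2}4$$

when $L\ge16C'G^2\Lambda$. ∎

### A.3 Proof of Theorem 1

Put $\bar\eta=\eta/\lambda$, $\ \Delta_k=\Delta(\theta^k)$ and $b=\mu^2/(16G^2)$. Let $k_\ast$ be the first $k$ with $\Delta_k\notin(\varepsilon,\bar\Delta]$.

Since $\|\lambda\hat P\|\le1$, the conditional second moment of $\lambda w^k$ is at most $G^2\sigma^2$. Take $\eta_\ast\le b/(L_JG^2\sigma^2)$. For $k<k_\ast$, smoothness and Lemma 2 give

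$$\mathbb E[\Delta_{k+1}\mid\theta^k]\le\Delta_k-\bar\eta b\Delta_k^2+\tfrac12L_JG^2\sigma^2\bar\eta^2\le\Delta_k-\tfrac12\bar\eta b\Delta_k^2 .$$

**Bounding the time in the band.** The numbers $e_k=\mathbb E[\Delta_k\mathbf 1\{k<k_\ast\}]$ satisfy $0\le e_{k+1}\le e_k-\bar\eta be_k^2/2$. Hence $e_K\le2/(\bar\eta bK)$, and

$$\Pr(k_\ast>K)\le e_K/\varepsilon\le\delta/2.$$

**Bounding upward exits.** The first-order drift is nonpositive before $k_\ast$. So for $k\le k_\ast$,

$$\Delta_k\le\frac{\bar\Delta}2-\eta\sum_{j<k}g(\theta^j)^\top\big(w^j-h(\theta^j)\big)+\frac{L_J\eta^2}2\sum_{j<k}\|w^j\|^2 .$$

The middle term is a martingale whose second moment at time $K$ is at most $K\bar\eta^2G^4H^2\sigma^2$. The last term has expectation at most $K\bar\eta^2L_JG^2\sigma^2/2$ at time $K$.

An upward exit by time $K$ requires one of these terms to exceed $\bar\Delta/4$. By the inequalities of Doob and Markov, this has probability $O(K\bar\eta^2)=O(\eta_\ast)$, with constants depending only on the listed parameters. Decrease $\eta_\ast$ until this is at most $\delta/2$. ∎

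### A.4 Proof of Theorem 2

We first give a one-parameter example that covers all batch sizes. Step 6 removes the factor $1/\kappa$ for $B=1$.

**Step 1: the problem.** Let $\beta=G$ for (EF), and $\beta^2=\min\{G^2,L/24\}$ for (BM). Set

$$p=\frac{16\mu}{\beta^2}\in\Big[\frac{16}\kappa,\frac14\Big],\qquad n=2^{14}x+6,\qquad T=\lceil nH\rceil,\qquad \bar m=2e^{T/H}.$$

For $j\in\{\frac12,1\}$, let $f_j$ be the probability density on $\mathbb R$ with

$$-f_j'(\xi)/f_j(\xi)=\beta\,\max\{-1,\min\{\xi/\tau,\,j\}\}.$$

The width $\tau>0$ is chosen small at the end. Every $o(1)$ below refers to $\tau\to0$ and is uniform in $\theta$.

Let $Y=-f_{1/2}'(\xi)/f_{1/2}(\xi)$ for $\xi\sim f_{1/2}$. It has mean zero. It equals $\beta/2$ with probability $2/3+o(1)$ and $-\beta$ with probability $1/3+o(1)$.

For a number $\alpha\in(0,\beta)$ fixed in Step 2, define the nonincreasing function

$$\chi(u)=1\ \ (u<0),\qquad \chi(u)=(1-\alpha/\beta)\,e^{-\alpha u}\ \ (u\ge0).$$

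The MDP has an initial state $o$, chain states $(t,m)$ for $0\le t\le T$, and absorbing states $\oplus,\ominus$ with one action each. The reward is $0$ at $\ominus$ and $1$ elsewhere.

| State | Action under $\pi_\theta$ | Next state |
|---|---|---|
| $o$ | with probability $p$: $\mathrm{wait}(u)$, where $u=\theta+\xi$, $\xi\sim f_1$ | $o$ |
| $o$ | with probability $1-p$: $\mathrm{go}$ | $(0,1)$ with probability $p$, else $\oplus$ |
| $(t,m)$, $t<T$ | $(b,u)$, where $b$ is a fair sign, $u=\theta+b\xi$, $\xi\sim f_{1/2}$ | $(t+1,\,m(1+b/\sqrt H))$ if $m<\bar m$, else $(t+1,m)$ |
| $(T,m)$ | $u=\theta+\xi$, $\xi\sim f_1$ | $\ominus$ with probability $m\chi(u)/(2\bar m)$, else $\oplus$ |

Only finitely many states are reachable, and $0<m\le2\bar m$ throughout. Scores are bounded by $\beta\le G$ and are $(\beta/\tau)$-Lipschitz, so Assumption 1 holds. The law of the score under $\nu$ is symmetric and depends on neither $\theta$ nor $\alpha$.

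**Step 2: the assumptions.** The discounted probability of entering the chain is

$$\omega=\frac{\gamma p(1-p)}{1-\gamma p}\in[3p/8,\;p].$$

Levels $0,\dots,T-1$ have total mass $\omega(1-\gamma^T)\ge(1-1/e)\,\omega$. Their score is $bY$, and $\mathbb EY^2=\beta^2/2+o(1)$. Nonzero scores have total mass at most $2p$. For small $\tau$ we therefore have $\mu\le F\le32\mu$, which gives Assumption 2. Fix $\alpha=F/\beta\le\beta/2$.

Let $q(\theta)=\mathbb E\chi(\theta+\xi)$ for $\xi\sim f_1$. The second coordinate $m_t$ of the chain is a martingale with $m_0=1$. We now use $W$ for $H-V^{\pi_\theta}$. Always waiting earns $J^\star=H$, so $\Delta=W(o)/H$, and

$$W(t,m)=H\gamma^{T-t+1}\frac{m\,q}{2\bar m},\qquad \Delta=\Delta_{\max}\,q,\qquad \Delta_{\max}=\frac{\omega\gamma^{T+1}}{2\bar m}.$$

Here $q\to1$ as $\theta\to-\infty$ and $q\to0$ as $\theta\to\infty$. Since $\gamma\ge e^{-2/H}$, we obtain $\Delta_{\max}\ge pe^{-3n}/100$. This is the general bound in (b).

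Differentiating $q$ gives

$$-q'(\theta)=\frac\alpha\beta f_1(-\theta)+\alpha\,\mathbb E\big[\chi(\theta+\xi)\mathbf 1\{\theta+\xi\ge0\}\big].$$

Also $f_1(y)=\int_{-\infty}^yf_1'\le\beta\Pr(\xi<y)$, with equality for $y\le-\tau$. Therefore

$$0<g=-\Delta'\le\alpha\Delta,\qquad\text{with }g=\alpha\Delta\text{ for }\theta\ge\tau.\tag{5}$$

For small $\tau$ we have $q(\tau)\ge\Pr(\xi<-\tau)>1/3$. The band $[\varepsilon,\Delta_{\max}/3]$ thus corresponds to parameters in some interval $[\tau,\theta_{\max}]$.

Let $\pi^\star$ always wait, with $u$ uniform on a unit interval to the right of $\theta_{\max}+\tau$. This policy is optimal, and its KL divergence from each $\pi_\theta$ at $o$ is finite. On the band, each of its actions has advantage $1-(1-\gamma)J=\Delta$ and score $\beta$. By (5), $w_\star=\alpha\Delta/F=\Delta/\beta$. The transferred error is zero, which proves (a).

**Step 3: the mean update.** For independent scores $\ell_2,\dots,\ell_B$, define

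$$\phi(y)=\mathbb E\frac1{B\lambda+y^2+\sum_{i\ge2}\ell_i^2}\ \ \text{(EF)},\qquad \phi(y)=\mathbb E\frac1{L+(y+\sum_{i\ge2}\ell_i)^2}\ \ \text{(BM)}.$$

In both cases $\phi$ is even. On $[-\beta,\beta]$ it is bounded above and away from zero, uniformly in $\tau$. The mean update $h$ equals $\mathbb E_\nu[A\ell\phi(\ell)]$ multiplied by $B$ for (EF) and by $B^2$ for (BM). We compute this expectation state by state.

*The initial state.* It contributes zero, because the advantage of waiting does not depend on $u$ and the score is symmetric.

*Levels $t<T$.* At every level, $\nu(t,m)\,W(t,m)=\Delta\,m\Pr(m_t=m)$. For $t<T$ the advantage is $-W(t,m)\,bH^{-1/2}\mathbf 1\{m<\bar m\}$. These levels therefore contribute $-\Delta N\,\mathbb E[Y\phi(Y)]$, where

$$N=H^{-1/2}\sum_{t<T}\mathbb E\big[m_t\mathbf 1\{m_t<\bar m\}\big].$$

Since $\mathbb Em_t^2\le(1+1/H)^t\le\bar m/2$, each summand is at least $1-\mathbb Em_t^2/\bar m\ge1/2$. Hence

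$$N\ge\frac{n\sqrt H}2\ge2^{13}\frac{\mu L}{G^4}+4.\tag{6}$$

*Level $T$.* The advantage is $W(T,m)(1-\chi(u)/q)$. By symmetry of the score, the contribution is $-(\Delta/q)\,\mathbb E[\chi(u)\,\ell\phi(\ell)]$. We have $|\ell|=\beta$ outside the event $|\xi|<\tau$, which has probability $o(1)$. On that event,

$$\chi(u)\le\chi(\theta-\tau)\le q/\Pr(\xi\le-\tau)\le3q.$$

Since $\mathbb E[\chi(u)\ell]=q'$, the contribution is $\phi(\beta)g+o(1)\Delta$.

Adding the contributions and using (5), we obtain, for all $\theta$,

$$\mathbb E_\nu[A\ell\phi(\ell)]\le\Delta\Big[\alpha\phi(\beta)-\frac{N\beta}3\big(\phi(\beta/2)-\phi(\beta)\big)+o(1)\Big].\tag{7}$$

**Step 4: the bias exceeds the gradient.** We claim that

$$\frac{\phi(\beta/2)}{\phi(\beta)}-1\ge\frac{6F}{N\beta^2}.\tag{8}$$

For (EF), we have $\beta=G$. Put $X=B\lambda+G^2+\sum_{i\ge2}\ell_i^2$, so that $\mathbb EX\le32L+G^2$. Two applications of Jensen's inequality give

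$$\phi(G/2)-\phi(G)\ge\tfrac34G^2\,\mathbb EX^{-2}\ge\tfrac34G^2\phi(G)^2\ge\frac{3G^2\,\phi(G)}{4(32L+G^2)} .$$

So (8) holds if $N\ge8F(32L+G^2)/G^4$. This follows from (6), $F\le32\mu$ and $\kappa\ge64$.

For (BM), the function $k(y)=1/(L+y^2)$ satisfies

$$k''(y)=\frac{6y^2-2L}{(L+y^2)^3}\le-\frac2{L^2}+\frac{12y^2}{L^3}.$$

The choice of $\beta$ and the condition $B\lambda\ge2^{17}\mu$ give $\beta^2+BF\le L/12$. Hence $\phi''\le-1/L^2$ on $[-\beta,\beta]$. As $\phi$ is even and $\phi\le1/L$, the left side of (8) is at least $3\beta^2/(8L)$.

It remains to check $N\ge16FL/\beta^4$. If $\beta=G$, the right side is at most $2^9\mu L/G^4$. If $\beta^2=L/24$, it is at most $2^9\cdot576\,\mu/L<4$. In both cases (6) suffices.

By (8), the negative term in (7) has magnitude at least $2\alpha\phi(\beta)$. Fix $\tau$ small enough that the $o(1)$ term is below $\alpha\phi(\beta)/2$. Then there is $b_1>0$ with

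$$h(\theta)\le-b_1\Delta(\theta)\qquad\text{for every }\theta.\tag{9}$$

**Step 5: the stochastic iterates.** With exact advantages, $|w|\le\frac G{\lambda B}\sum_i|A_i|\le b_2:=GH/\lambda$. At each non-absorbing state, $\mathbb E_a|A|\le2W$, and $W$ is a fixed multiple of $\Delta$. At absorbing states $A=0$. Hence $\mathbb Ew^2\le b_3\Delta$ for some $b_3$ independent of $\theta$.

Put $\zeta=\min\{1/b_2,\ b_1/(2b_3)\}/\sup_k\eta_k$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$, together with (9), gives

$$\mathbb E\big[e^{\zeta\theta^{k+1}}\mid\theta^k\big]\le e^{\zeta\theta^k}\Big(1-\tfrac12\zeta b_1\eta_k\Delta(\theta^k)\Big).$$

Thus $e^{\zeta\theta^k}$ is a nonnegative supermartingale. Almost surely it converges, and $\sum_k\eta_k\Delta(\theta^k)e^{\zeta\theta^k}<\infty$. A positive limit would make $\theta^k$ converge to a finite point, where $\Delta>0$, contradicting $\sum_k\eta_k=\infty$. So $\theta^k\to-\infty$ and $\Delta(\theta^k)\to\Delta_{\max}$.

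If $\Delta(\theta^0)>\varepsilon$, reaching gap $\varepsilon$ requires $\theta^k\ge\theta_\varepsilon$ for a fixed $\theta_\varepsilon>\theta^0$. By the maximal inequality, this has probability at most $e^{-\zeta(\theta_\varepsilon-\theta^0)}$. This proves (c).

**Step 6: removing $1/\kappa$ when $B=1$.** If $\lambda\le G^2$, apply the construction with $G^2/64\ge\mu$ in place of $\mu$. It gives $\Delta_{\max}\ge c$.

If $\lambda>G^2$, take $\theta\in\mathbb R^2$ and $v=(1,1)^\top/\sqrt2$. Keep $n,T,\bar m$ and $\beta=G$, and make three changes.

- At $o$, the policy waits with probability $1/\kappa$, using $u=\theta_1+\xi$. The action $\mathrm{go}$ enters the chain with probability $1/2$.
- At levels $t<T$, the policy uses $u=v^\top\theta+b\xi$.
- At level $T$ and at both absorbing states, it uses $u=\theta_1+\xi$. For these states, $f_1$ and $\chi$ are defined with $\beta'=4\sqrt\mu$ in place of $\beta$. Actions at the absorbing states have no effect.

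Now $\omega>0.24$, and $\oplus$ has mass at least $\omega$. The Fisher matrix is the constant matrix $F_1e_1e_1^\top+F_2vv^\top$. For small $\tau$, we have $3.8\mu\le F_1\le17\mu$ and $F_2\ge G^2/16\ge4\mu$. Its least eigenvalue is thus at least $3.8(1-2^{-1/2})\mu>\mu$.

Set $\alpha=F_1/G<\beta'$. The gap depends only on $\theta_1$, it satisfies (5) in that variable, and $\Delta_{\max}\ge ce^{-3n}$.

On the band, the actions of $\pi^\star$ have score $Ge_1$, and $g=\alpha\Delta e_1$. Since $e_1^\top F^{-1}e_1=1/F_1$, we get $Ge_1^\top w_\star=G\alpha\Delta/F_1=\Delta$. The transferred error is again zero.

With $\phi(y)=1/(\lambda+y^2)$, the calculation of Step 3 bounds the first coordinate of $h$ by

$$\Delta\Big[\alpha\phi(\beta')-\frac{NG}{3\sqrt2}\big(\phi(G/2)-\phi(G)\big)+o(1)\Big]\le\frac\Delta\lambda\Big[\frac{17\mu}G-\frac{NG^3}{15\lambda}+o(1)\Big].$$

By (6), the last bracket is bounded above by a negative constant for small $\tau$. Applying Step 5 to $\theta_1^k$ completes the proof. ∎
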